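# Convergence Conditions and Critical Costs in a Network Formation Model of Bacterial Micro-Colonies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the game with which Canzian, Zhao, Wong and van der Schaar model the formation of bacterial micro-colonies. High type bacteria pay a cost to be linked, low type bacteria do not, benefits decay by a factor $\delta$ per link, and a link lasts at least $\ell$ slots. For incomplete information and $\ell\ge2$, only sufficient conditions for convergence and for non-convergence to a stable network were available, and we show that the condition for convergence is incorrect.

In this setting we give necessary and sufficient conditions for convergence to be certain and for it to be impossible. They hold when there are at least $2\ell$ high type bacteria and the cost is at most $1/(1-\delta)$ times the benefit of a high type neighbor. For arbitrary costs and at least $\max\{2\ell,2+1/\delta\}$ high type bacteria, we locate the cost at which convergence becomes impossible to within the benefit of two such neighbors.

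We also quantify the regime in which the outcome is left to chance. Consider $K$ bacteria of both types, with a positive fraction of low type, under either information setting. The convergence probability passes from nearly $1$ to nearly $0$ at a cost of order $\log K$ with linear signaling, and of order $\delta^{\log^*K}\log K$ without signaling.

**Index Terms:** micro-colony, network formation game, incomplete information, stable network, branching process.

## I. Introduction

A biofilm starts from small clusters of cells, called micro-colonies, whose members share the polysaccharides they secrete. A cell that raises its production when it joins a cluster bears a cost, and a small cluster may not repay it. Whether a population aggregates therefore depends on how the first sufficiently rich cluster can arise.

Canzian, Zhao, Wong and van der Schaar [1] turned this question into a dynamic network formation game. A neighbor provides a benefit $a$ if it has low type and $b>a$ if it has high type, and the benefit is multiplied by $\delta$ for each further link. A linked high type bacterium pays a cost $c$. With complete information a bacterium evaluates a link before forming it. With incomplete information it links first and can leave only $\ell$ slots later. The main results of [1], its Theorems 2 and 5, classify the parameters according to whether the probability $\pi$ of converging to a stable network is $1$, is $0$, or lies in between.

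That classification leaves two questions open. The first concerns incomplete information with $\ell\ge2$, where only sufficient conditions are given. Theorem 5 of [1] asserts that $\pi=0$ if a high type is present and $c>(K-1)b$, where $K$ is the population size. It also asserts that $\pi=1$ if $a<c<a/(1-\delta)$ and high types are numerous enough. The latter assertion is false (Example 1). The second question is the size of $\pi$ when $0<\pi<1$, which happens on a range of costs whose length grows linearly with the number of low types.

We address both questions. Let $K_L$ and $K_H$ be the numbers of low and high type bacteria, and define

$$
R_1=A+(1+\delta)(\ell-1)b,\qquad R_0=aK_L+(1+\delta)(\ell-1)b, \tag{1}
$$

where

$$
A=\begin{cases} aK_L & \text{if } K_L\le1,\\ (1+\delta)a & \text{if } K_L\ge2 \text{ is even},\\ (1+2\delta)a & \text{if } K_L\ge3 \text{ is odd}.\end{cases}
$$

Our first result (Theorem 1) is an exact classification. With incomplete information, $\ell\ge2$, $K_H\ge2\ell$ and $c\le b/(1-\delta)$,

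$$
\pi=1\iff c\le R_1,\qquad\qquad \pi=0\iff c>R_0 .
$$

This range of costs strictly contains the range of the convergence condition of [1], and it includes the basic simulation parameters of that paper.

Our second result (Theorem 2) treats all costs in the same setting. It determines to within $3b$ the cost up to which all but $2\ell-2$ bacteria are sure to join micro-colonies. If also $K_H\ge2+1/\delta$, it determines to within $2b$ the cost beyond which $\pi=0$.

Our third result (Theorem 3) covers both information settings and every fixed $\ell$, when both types are present and low types form a positive fraction of the population. With linear signaling, $\pi$ falls from $1-O(1/K)$ to $O(1/K)$ at a cost of order $\log K$. Without signaling it does so at a cost of the smaller order $\delta^{\log^*K}\log K$, where $\log^*$ is the iterated logarithm.

Section II discusses related work. Sections III and IV recall the model and the game. Section V states and proves the results, Section VI gives examples, and Section VII concludes.

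## II. Related Works

### A. Network formation games

Benefits that decay geometrically with distance come from the connections model of Jackson and Wolinsky [2], and myopic dynamics with random meetings from Watts [3]. Song and van der Schaar [4] showed that incomplete information enlarges the set of networks that can emerge. In these models costs are paid per link, and there is no minimum link length.

The closest work is [1], from which we take the model and the equilibrium actions. We also take from it the observation that a new link can keep a dissatisfied bacterium in place. We differ from [1] in that we bound how large a structure this mechanism can support, and we construct one that attains the bound. We know of no later sharpening of its convergence theorems.

### B. Random trees

The comparison of a reinforced discrete process with a continuous time branching process goes back to Athreya and Karlin [5]. Rudas, Tóth and Valkó [6] used it for trees with degree dependent attachment, and we use it in Section V-C.

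Iterated logarithms are known to govern some extreme events in random trees and graphs. Frieze and Raut [7] showed that, for fixed $r$, the largest ball of radius $r$ in a sparse random graph on $n$ vertices has size asymptotic to $\log n$ divided by the $(r+1)$-fold logarithm of $n$. Chen and Ma [8] found a factor that grows more slowly than every iterated logarithm in the lower tail of the height of a random recursive tree. Lemma 5 below works with the sizes of successive layers, as [7] does. In our case the radius is unbounded and each layer is discounted.

## III. System Model

There are $K=K_L+K_H\ge2$ bacteria. Bacterium $i$ provides the benefit $f_i=a$ if it has low type and $f_i=b$ if it has high type, with $0<a<b$. The cost is $c>0$, the spread factor is $\delta\in(0,1)$, and the minimum link length is $\ell\ge1$. In the notation of [1], $a=f(L)$, $b=f(H)$, $c=c(H)$ and $\ell=\ell_{min}$. We put

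$$m=\ell-1 .$$

The network at the start of slot $n$ is $\mathcal G^{(n)}$, and $\mathcal G^{(1)}$ is empty. A bacterium is a *singleton* if it has no link, and is *linked* otherwise. Every new link involves a singleton. Hence all networks are forests, and two components that both contain links never merge.

The length of a link is counted from its latest formation. Thus a link formed in slot $s$ cannot be broken in slots $s+1,\dots,s+m$. In these slots we call the link and its two endpoints *locked*. At most one link forms per slot, so at most $m$ links are locked in any slot.

A *block* is a component of the subgraph induced by the low type bacteria.

## IV. Dynamic Network Formation Game

### A. Utility structure

Let $d_{ij}$ be the distance between $i$ and $j$. The *benefit* of $i$ and the *offer* of $i$ are

$$
B(i)=\sum_{j}\delta^{d_{ij}-1}f_j,\qquad \Phi(i)=f_i+\delta B(i),
$$

where the sum runs over the other members of the component of $i$. The offer is the benefit that a singleton gets by linking to $i$. A subscript will indicate the network when necessary.

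A singleton has utility $0$, a linked low type has utility $B(i)$, and a linked high type has utility $B(i)-c$. A high type is *satisfied* if $B(i)\ge c$.

For a link $(p,w)$, let $\Sigma(p,w)$ be the benefit that $w$ would have if this link were deleted. Then

$$
B(w)=\Sigma(p,w)+f_p+\delta\,\Sigma(w,p). \tag{2}
$$

Writing the same identity for $B(p)$ and eliminating $\Sigma(w,p)$ gives

$$
B(w)=f_p+\delta\big(B(p)-f_w\big)+(1-\delta^2)\,\Sigma(p,w). \tag{3}
$$

### B. The game

Bacteria play the myopic equilibrium of [1, Definitions 1 and 2]. Every link adds to the benefit and the cost is paid only once, so a bacterium can gain by breaking links only if it can break all of them. Slot $n$ therefore has the following two steps.

1. Every linked high type that is neither locked nor satisfied in $\mathcal G^{(n)}$ *leaves*, that is, it breaks all its links. No other link is broken. The resulting network is $\overline{\mathcal G}^{(n)}$.
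2. If $\overline{\mathcal G}^{(n)}$ has $s\ge1$ singletons, a meeting occurs with probability $\gamma(s)$. Its *initiator* $i$ is a uniformly chosen singleton. Its *target* $j\ne i$ is chosen with probability proportional to $h(\deg j)$, where the signaling mechanism $h$ is positive and non-decreasing. With incomplete information the link $(i,j)$ always forms. With complete information it forms unless one of the two is a high type singleton to which the other offers less than $c$.

We assume throughout that $0<\gamma(s)<1$. A slot without a meeting is *idle*.

### C. Micro-colonies and stable networks

A link is *stable* if no continuation of the process breaks it. A bacterium belongs to a *micro-colony* if it has a stable link, and the network is *stable* if every bacterium belongs to a micro-colony. We write $\pi$ for the probability that $\mathcal G^{(n)}$ converges to a stable network.

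The network, together with the link lengths truncated at $\ell$, is a finite Markov chain. Every finite sequence of admissible meetings and idle slots has positive probability, and we call the states obtained in this way *reachable*. Hence $\pi>0$ if and only if a stable network is reachable from the empty one. Likewise, $\pi=1$ if and only if a stable network is reachable from every state that can occur.

We call a network *settled* if all its linked high types are satisfied.

**Lemma 1.** *In both information settings the following hold.*

1. *From any state, finitely many idle slots lead to a settled network.*
2. *All links of a settled network are stable. A network is stable if and only if it is settled and has no singleton.*
3. *If the network is settled and $\Phi(j)\ge c$ for some linked $j$, then a stable network is reachable.*

*Proof.* Idle slots create no link, and an unsettled network loses a link within $\ell$ idle slots. This gives 1).

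Adding links lowers no benefit. By induction on the slots, the linked bacteria of a settled network therefore never leave. If the network is not settled, then during idle slots some high type leaves, so it had no stable link. This gives 2).

For 3), link the singletons to $j$ one at a time. The network remains settled. ∎

## V. Evolution to a Stable Network

### A. Incomplete information setting: exact conditions

In this subsection and the next, information is incomplete and $\ell\ge2$. For $k\ge0$ define

$$
Q_k=b\big[(1-\delta)\min\{k,m\}+\delta\min\{k,2m\}\big],\qquad Q=Q_{2m}=(1+\delta)mb .
$$

This is the largest benefit obtainable from at most $\min\{k,2m\}$ high types of which at most $m$ are neighbors. In this notation $R_1=A+Q$ and $R_0=aK_L+Q$. We also put

$$\theta(R)=\min\{R,\;b+\delta R\}.$$

We first show how locked links can start a micro-colony. The construction uses paths of length two, because one locked link then holds two bacteria in place.

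**Lemma 2.** *Let $0\le k\le2m$. Suppose that in $\overline{\mathcal G}^{(n)}$ a high type $v$, possibly a singleton, has benefit $\beta$. Suppose also that all other linked high types are satisfied, and that at least $k+1$ other high types are singletons. If $c\le\theta(\beta+Q_k)$, then a stable network is reachable.*

*Proof.* Renumber the slots so that $n=1$. Put $s=\min\{k,m\}$, $q=k-s$ and $R=\beta+Q_k=\beta+b(s+\delta q)$. Using distinct high type singletons as initiators, link

- $x_i$ to $v$ in slot $i$, for $1\le i\le s$;
- $y_i$ to $x_i$ in slot $m+i$, for $1\le i\le q$;
- $z$ to $v$ in slot $k+1$.

Nobody leaves in slots $2,\dots,k+1$. Indeed, for $i\le q$ both $x_i$ and $y_i$ are locked from their arrival through slot $2m+i\ge k+1$. For $i>q$, the bacterium $x_i$ is locked through slot $m+i\ge k+1$. The bacterium $v$ is locked in slots $2,\dots,k$, and it has benefit $R\ge c$ in slot $k+1$. The other linked high types stay satisfied.

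After slot $k+1$ we have $B(v)=R+b$. As long as $B(v)\ge R+b$, the bacterium $v$ is satisfied. By (3), each high type neighbor of $v$ then has benefit at least $b+\delta R\ge c$. So only the $y_i$ can be unsatisfied.

Bacterium $y_i$ is first unlocked in slot $2m+i+1$. If it leaves in that slot, link it to $v$ in the same slot. Let all other slots be idle. Such a move brings $y_i$ closer to every other member of the component except $x_i$. It therefore raises $B(v)$ and keeps every satisfied bacterium other than $x_i$ satisfied. After the move, $x_i$ and $y_i$ are satisfied as neighbors of $v$. If $y_i$ does not leave, it is satisfied, and it remains so under the later moves.

Once all the $y_i$ have been treated, the network is settled and $\Phi(v)\ge b+\delta R\ge c$. Lemma 1 completes the proof. ∎

The low types supply the initial benefit $\beta$.

**Proposition 1.** *Let $K_H\ge2$.*

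1. *If $c\le\theta(aK_L+Q_{K_H-2})$, then $\pi>0$.*
2. *If $c\le\theta(A+Q_{K_H-2})$, then a stable network is reachable from every state with no linked high type.*

*Proof.* Fix a high type $v$ and let $k=\min\{K_H-2,2m\}$, so that $Q_k=Q_{K_H-2}$. If $K_L=0$, both claims follow from Lemma 2 with $\beta=0$. Let $K_L\ge1$.

For 1), link all low types to $v$ in consecutive slots. This keeps $v$ locked, and Lemma 2 applies in the next slot with $\beta=aK_L$.

For 2), if $K_L\ge2$, link low type singletons to other low types until none is left. All blocks then have at least two members, and if $K_L$ is odd one block has at least three. So some low type $u$ has $\Phi(u)\ge A$, and this is also true if $K_L=1$. Link $v$ to $u$, and apply Lemma 2 in the next slot with $\beta\ge A$. ∎

We now show that no other sequence of meetings gives more to the first high type that is free to leave and chooses to stay.

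**Lemma 3.** *Suppose that no high type is linked in $\overline{\mathcal G}^{(n_0)}$. Suppose that, in every network reachable from it, low types contribute at most $\Lambda$ to the benefit of each high type. If $c>\Lambda+Q_{K_H-1}$, then no high type ever belongs to a micro-colony.*

*Proof.* We prove by induction on $n\ge n_0$ that every linked high type of $\overline{\mathcal G}^{(n)}$ is locked in slot $n$. This suffices, because after $\ell$ idle slots nobody is locked.

Assume the claim for $n-1$. Let $v$ be a high type that is linked in $\mathcal G^{(n)}$ and not locked in slot $n$. Since $m\ge1$, no link was formed at $v$ in slot $n-1$. Hence $v$ and its neighbors were already linked in $\overline{\mathcal G}^{(n-1)}$.

The linked high types of $\overline{\mathcal G}^{(n-1)}$, including $v$, are endpoints of at most $m$ links. A forest has no triangle, so each of these links contains at most one neighbor of $v$. Slot $n-1$ adds at most one bacterium to the component of $v$. In $\mathcal G^{(n)}$, the bacterium $v$ thus has at most $m$ high type neighbors and is connected to at most $\min\{2m,K_H-1\}$ other high types. Therefore $B(v)\le\Lambda+Q_{K_H-1}<c$, and $v$ leaves. ∎

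We say that the process has a *paired start* if its first meetings arrange all low types in disjoint pairs, except for one path of three when $K_L\ge3$ is odd. For $K_L\le1$ nothing is required. A paired start has positive probability. After it the blocks never change and each component contains at most one block, so low types contribute at most $A$ to the benefit of any high type.

**Theorem 1.** *Consider the incomplete information setting with $\ell\ge2$.*

1. *Let $K_H\ge1$. If $c>A+Q_{K_H-1}$, then $\pi<1$. If $c>aK_L+Q_{K_H-1}$, then $\pi=0$.*
2. *Let $K_H\ge2$ and $(1-\delta)c\le b$. If $c\le A+Q_{K_H-2}$, then $\pi=1$. If $c\le aK_L+Q_{K_H-2}$, then $\pi>0$.*

*In particular, if $K_H\ge2\ell$ and $(1-\delta)c\le b$, then*

$$
\pi=1\ \text{ for } c\le R_1,\qquad 0<\pi<1\ \text{ for } R_1<c\le R_0,\qquad \pi=0\ \text{ for } c>R_0 .
$$

*Proof.* For 1), apply Lemma 3 after a paired start with $\Lambda=A$, and from the first slot with $\Lambda=aK_L$.

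For 2), the assumption reads $c\le b+\delta c$. Hence $c\le R$ implies $c\le\theta(R)$, and Proposition 1 gives the claim $\pi>0$.

To prove the claim $\pi=1$, start from any state and let slots be idle until the network is settled. If some high type $v$ is linked, then $\Phi(v)\ge b+\delta c\ge c$, and Lemma 1 applies. Otherwise part 2) of Proposition 1 applies. In both cases a stable network is reachable.

Finally, $K_H\ge2\ell$ gives $Q_{K_H-2}=Q_{K_H-1}=Q$. ∎

*Remark 1.* Since $aK_L+Q_{K_H-1}\le(K-1)b$, part 1) contains the non-convergence condition of [1, Theorem 5] for $\ell\ge2$. When $2\le K_H<2\ell$, the conditions in parts 1) and 2) differ by a single high type bacterium.

### B. Incomplete information setting: arbitrary costs

If $(1-\delta)c>b$, a satisfied high type need not offer enough to a newcomer. Satisfied bacteria can then stay without being locked, and structures can outlast the locks that built them. Counting locked links is no longer enough.

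We control instead the benefit of every connected set $S$ of bacteria, defined by

$$
B(S)=\sum_{j}\delta^{\,d(j,S)-1}f_j .
$$

Here $j$ runs over the bacteria outside $S$ in the component of $S$, and $d(j,S)$ is the distance from $j$ to $S$. A link $(u,x)$ with $u\in S$ and $x\notin S$ leads to a branch that contributes $f_x+\delta\Sigma(u,x)$ to $B(S)$.

**Lemma 4.** *Suppose that no high type is linked in $\overline{\mathcal G}^{(n_0)}$. Suppose that, in this network and in all those reachable from it, low types contribute at most $\Lambda$ to $B(S)$ for every connected set $S$. Let $R=\Lambda+Q$ and $c>3b+\delta R$. Then for $n>n_0$, every satisfied high type $w$ of $\mathcal G^{(n)}$ and every neighbor $p$ of $w$ obey*

$$
\Sigma(p,w)>b+\frac{b}{1-\delta}. \tag{4}
$$

*In particular, no satisfied high type is a leaf.*

*Proof.* We prove by induction that $B(S)\le R$ for all connected sets $S$ of $\overline{\mathcal G}^{(n)}$, and we obtain (4) on the way. The bound holds for $n=n_0$. Assume it for $n-1$, and write

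$$F=\overline{\mathcal G}^{(n-1)},\qquad G=\mathcal G^{(n)},\qquad G'=\overline{\mathcal G}^{(n)}.$$

*Step 1: $B_G(S)\le R+b$ for all connected sets $S$ of $G$.* This is clear if $G=F$. Otherwise $G$ arises from $F$ by linking a singleton $i$ to some $j$. If $i\notin S$, then $B_G(S)\le B_F(S)+b$. If $S=\{i\}$, then $B_G(S)=f_j+\delta B_F(j)\le b+R$. In the remaining case $B_G(S)=B_F(S\setminus\{i\})$.

*Step 2: inequality (4) holds in $G$.* Step 1, applied to $S=\{p,w\}$, gives $\Sigma_G(p,w)+\Sigma_G(w,p)\le R+b$. By (2),

$$
3b+\delta R<c\le B_G(w)\le(1-\delta)\Sigma_G(p,w)+b+\delta(R+b).
$$

Thus $(1-\delta)\Sigma_G(p,w)>(2-\delta)b$, which is (4).

*Step 3: $B_{G'}(S)\le R$ for all connected sets $S$ of $G'$.* Let $S$ maximize $B_{G'}(S)$.

Suppose first that every high type that is outside $S$ and connected to $S$ is locked. In a tree, the endpoints of a link have different distances from a connected set unless both belong to it. The high type endpoints of one locked link therefore contribute at most $(1+\delta)b$. Hence $B_{G'}(S)\le\Lambda+m(1+\delta)b=R$.

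Otherwise let $w\notin S$ be an unlocked high type connected to $S$ in $G'$. It did not leave, so it is satisfied in $G$. Consider the shortest path from $S$ to $w$. Let $(u,x)$ be its first link and $(p,w)$ its last link, which may coincide. By maximality,

$$
0\ge B_{G'}(S\cup\{x\})-B_{G'}(S)=(1-\delta)\Sigma_{G'}(u,x)-f_x .
$$

So the branch at $x$ contributes $f_x+\delta\Sigma_{G'}(u,x)\le b/(1-\delta)$ to $B_{G'}(S)$.

Let $S'$ be the union of $S$ and this path. Since $G'\subseteq G$, the set $S'$ is connected in $G$. The quantity $B_G(S')$ includes the contributions of all the other branches of $S$ in $G'$, and it also includes $\Sigma_G(p,w)$. Steps 1 and 2 now give

$$
R+b\ \ge\ B_G(S')\ \ge\ B_{G'}(S)-\frac b{1-\delta}+\Sigma_G(p,w)\ >\ B_{G'}(S)+b .
$$

This completes the induction. ∎

Lemma 4 shows that the construction of Lemma 2 is nearly optimal for all costs.

**Theorem 2.** *Consider the incomplete information setting with $\ell\ge2$ and $K_H\ge2\ell$.*

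1. *If $c\le\min\{R_1,\,b+\delta R_1\}$, then with probability $1$ all low types and all but at most $2\ell-2$ high types eventually belong to micro-colonies.*
2. *If $c>\min\{R_1,\,4b+\delta R_1\}$, then with positive probability no high type ever belongs to a micro-colony.*
3. *If $c\le\min\{R_0,\,b+\delta R_0\}$, then $\pi>0$.*
4. *If $c>\min\{R_0,\,3b+\delta R_0\}$ and $K_H\ge2+1/\delta$, then $\pi=0$.*

*Proof.* 1) The chain is finite and the links of a settled network are stable. It is therefore enough to reach, from any state, a settled network with no low type singleton and at most $2m$ high type singletons.

Let slots be idle until the network is settled. If no high type is linked, use Proposition 1. Otherwise take a linked high type $v$, link all low type singletons to it, and let $\beta=B(v)\ge c$. If at most $2m$ singletons remain, we are done.

If more remain, Lemma 2 applies with $k=2m$, provided that $c\le b+\delta(\beta+Q)$. This inequality is immediate if $\beta\ge A$ or $c\le b$. In the remaining case $b<c\le\beta<A$, and since $Q>b$,

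$$c<A<(1+2\delta)b<b+\delta(\beta+Q).$$

2) Consider a paired start. If $c>R_1$, use Lemma 3. Otherwise $c>4b+\delta R_1$. A block contributes at most $A$ to $B(S)$ if it is disjoint from $S$, and at most $2a$ if it meets $S$. So Lemma 4 applies with $\Lambda=A+a$, and all leaves of any later settled network have low type.

The low types of a component form a connected set, and a connected set that contains all the leaves of a tree is the whole tree. Hence no later settled network has a linked high type. By part 1) of Lemma 1, no high type ever has a stable link.

3) This is part 1) of Proposition 1.

4) If $c>R_0$, use Theorem 1. Otherwise $c>3b+\delta R_0$, and Lemma 4 applies with $n_0=1$ and $\Lambda=aK_L$. Suppose that some $\mathcal G^{(n)}$ is stable, so that all high types are linked and satisfied. Let

$$
\varepsilon=\min\big\{(1-\delta)\Sigma(p,w)-b\big\},
$$

where the minimum is over high types $w$ and their neighbors $p$. By (4), $\varepsilon>0$. Fix a pair $(p,w)$ that attains the minimum.

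In a tree with root $r$, let $j^-$ denote the parent of $j$. Then

$$
B(r)=\sum_{j\ne r}\big[f_j-(1-\delta)\Sigma(j^-,j)\big]. \tag{5}
$$

Indeed, if $i$ has depth $d\ge1$, the coefficient of $f_i$ on the right is $1-(1-\delta)\sum_{s=0}^{d-2}\delta^s=\delta^{d-1}$.

Root the component of $p$ at $p$. Root every other component at a leaf, which has low type by Lemma 4. Sum (5) over the components. The term of a low type is at most $a$, the term of a high type is at most $-\varepsilon$, and at most one high type is a root. Hence

$$B(p)\le aK_L-(K_H-1)\varepsilon .$$

Substituting in (3),

$$
\begin{aligned}
B(w)&=f_p+\delta\big(B(p)-b\big)+(1+\delta)(b+\varepsilon)\\
&\le 2b+\delta aK_L+\big[1+\delta-\delta(K_H-1)\big]\varepsilon .
\end{aligned}
$$

The bracket is not positive, because $K_H\ge2+1/\delta$. So $B(w)\le2b+\delta aK_L<c$, a contradiction. ∎

*Remark 2.* The gap between the bounds in 1) and 2) is at most $3b$, and the gap between those in 3) and 4) is at most $2b$. These constants do not depend on $\delta$, $\ell$ or the population.

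### C. Large populations in both information settings

We now ask how large $\pi$ is when the outcome depends on chance. Information may be complete or incomplete, and $\ell\ge1$. We take the signaling mechanisms used in the simulations of [1], namely $h(x)=1+\mu x$ with $\mu\ge0$, and we put $\nu=1+2\mu$.

Let $\tau_0=1$, $\tau_{j+1}=e^{\tau_j}$ and $\log^*K=\min\{j:\tau_j\ge K\}$. Define

$$
\sigma_K=\begin{cases}\log K&\text{if }\mu>0,\\ \delta^{\log^*K}\log K&\text{if }\mu=0.\end{cases}
$$

In both cases $\sigma_K\to\infty$. For a tree $T$ let

$$M(T)=\max_{v\in T}\sum_{j\in T}\delta^{d_{vj}}.$$

Thus $aM(T)$ is the best offer that a block $T$ makes on its own, and $M$ increases as the tree grows.

We compare blocks with a random tree $\mathcal T(t)$ that grows in continuous time. It starts from one link between two *founders*, and each vertex of degree $d$ acquires a new leaf, its child, at rate $h(d)$.

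**Lemma 5.** *For each $t>0$ there are $\eta_1,\eta_2>0$, depending only on $t,\delta,\mu$, such that for all large $K$*

$$
P\big[M(\mathcal T(t))\ge\eta_1\sigma_K\big]\ge K^{-1/2},\qquad P\big[M(\mathcal T(t))\ge\eta_2\sigma_K\big]\le K^{-2}.
$$

*Proof.* A Yule process of rate $r$, started from one individual, has more than $k$ individuals at time $t$ with probability $(1-e^{-rt})^k$.

*Case $\mu>0$.* The degree of a founder dominates a Yule process of rate $\mu$. A tree with $s$ vertices grows at rate at most $\nu s$, so the size of $\mathcal T(t)$ is dominated by the sum of two Yule processes of rate $\nu$. Now $M$ is at least $\delta$ times the degree of a founder and at most the size of the tree. Both bounds follow.

*Case $\mu=0$, upper bound.* For a vertex $v$ of $\mathcal T(t)$, let $W_v$ be the sum of $\delta^{d_{vj}}$ over $j=v$ and all descendants $j$ of $v$. Follow the path from $v$ through its ancestors to the farther founder. Grouping all vertices by their nearest vertex on this path gives

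$$M(\mathcal T(t))\le\frac{\max_vW_v}{1-\delta}.$$

Let $W$ be the value of $W_v$ at a founder. Given the history up to the birth of $v$, the variable $W_v$ is stochastically dominated by $W$. The expected number of vertices is $2e^t$, so

$$
P\big[M(\mathcal T(t))\ge x/(1-\delta)\big]\le2e^t\,P[W\ge x]. \tag{6}
$$

Let $\psi(\lambda)=\log\mathbb E e^{\lambda W}$. A founder has a Poisson number of children with mean $t$. So $W$ is dominated by $1$ plus $\delta$ times the sum of that many independent copies of $W$. Also $W\ge1$, which gives $\delta\lambda\le\psi(\delta\lambda)$ for $\lambda>0$. With $D=t+1/\delta$ we obtain

$$
\psi(\lambda)\le\lambda+t\big(e^{\psi(\delta\lambda)}-1\big)\le De^{\psi(\delta\lambda)} .
$$

As $W$ is at most the size of a Yule process, $\psi(\lambda_0)<\infty$ for some $\lambda_0>0$. Put $\xi_k=D+\psi(\lambda_0\delta^{-k})$. Since $2D\le e^D$, the last display gives $\xi_{k+1}\le e^{\xi_k}$. Hence $\xi_k\le\tau_{k+k_0}$ for a constant integer $k_0$.

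Take $k=\log^*K-k_0-2$, so that $\xi_k<\log K$. For $x=4\lambda_0^{-1}\delta^k\log K$, Markov's inequality gives

$$P[W\ge x]\le K\exp(-\lambda_0\delta^{-k}x)=K^{-3}.$$

This $x$ is a constant multiple of $\sigma_K$, and (6) gives the bound.

*Case $\mu=0$, lower bound.* We may assume $t\le1$. Let $n=\lceil\eta_1\log K\rceil$, $r_j=2^j\tau_j$ and $n_j=\lceil n/r_j\rceil$. Let $k$ be the least $j$ with $r_j\ge n$. Then $n_0=n$, $n_k=1$, and $n_j\le2n/r_j$ for $j<k$. For large $K$ we also have $k\le\log^*K$.

Choose consecutive subintervals $I_{k-1},\dots,I_0$ of $[0,t]$, in this order, with $|I_j|=t2^{-j-1}$. Mark one founder. For $j=k-1,\dots,0$, require that the $n_{j+1}$ vertices marked last have at least $n_j$ children in total during $I_j$, and mark $n_j$ of these children.

Given the earlier stages, the number of such children is Poisson with mean $\omega_j=n_{j+1}|I_j|\le n_j$. The stage therefore succeeds with probability at least

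$$
e^{-\omega_j}\frac{\omega_j^{n_j}}{n_j!}\ \ge\ \Big(\frac{\omega_j}{e\,n_j}\Big)^{n_j}\ \ge\ \Big(\frac{t}{e\,4^{j+1}\tau_{j+1}}\Big)^{n_j},
$$

where we used $n_j/n_{j+1}\le r_{j+1}$. All stages succeed with probability at least $e^{-C_0n}$, where

$$
C_0=2\sum_{j\ge0}\frac{\tau_j+\log(e\,4^{j+1}/t)}{2^j\tau_j}<\infty .
$$

In that event the founder has $n$ descendants at distance $k$, so $M\ge\delta^kn\ge\eta_1\sigma_K$. The choice $\eta_1=1/(3C_0)$ proves the bound. ∎

We now transfer these estimates to the game.

**Theorem 3.** *Fix $a,b,\delta$, $\ell\ge1$, $\mu\ge0$ and $\rho>0$, and let $h(x)=1+\mu x$. There are positive constants $\kappa_1,\kappa_2,C$, depending only on these parameters, with the following property. In both information settings, whenever $K_L\ge\rho K$ and $K_H\ge1$,*

$$
\pi\ge1-\frac CK\quad\text{if } c\le\kappa_1\sigma_K,\qquad\qquad \pi\le\frac CK\quad\text{if } c\ge\kappa_2\sigma_K .
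$$

*Proof.* We may assume that $K$ is large. In both settings a meeting of two low types creates a link that is never broken. We call it a *low link*, and we write $e_j$ for the number of low links at $j$. Since the network is a forest, $\sum_jh(\deg j)\le\nu K$.

*Small costs.* Place the successive meetings at the points of an independent Poisson process of rate $K$. Call a low type *fresh* if it has not taken part in any meeting. Until meeting number $s=\lfloor\rho K/4\rfloor$, at least $\rho K/2$ low types are fresh. So each initiator is fresh with conditional probability at least $\rho/2$.

Put $\alpha=\rho/(2\nu)$. Until meeting $s$, whatever the history:

- two fresh low types meet at rate at least $\alpha(\rho K/2-1)$;
- each low type $j$ with $e_j\ge1$ gains a fresh neighbor at rate at least $\alpha h(e_j)$.

Thin these events as follows. Retain fresh pairs at rate exactly $\alpha(\rho K/2-1)$, and let each one start a tree. At a vertex that has degree $d$ in a retained tree, retain fresh neighbors at rate exactly $\alpha h(d)$. After meeting $s$, continue with the same rates using independent randomness.

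The retained trees start at the points of a Poisson process and evolve as independent copies of $\mathcal T(\alpha\,\cdot)$. Until meeting $s$ they are subtrees of blocks. By Chebyshev's inequality, meeting $s$ occurs after time $\rho/8$ with probability $1-O(1/K)$.

Apply Lemma 5 with $t=\alpha\rho/16$. Consider the trees that start before time $\rho/16$ and have $M\ge\eta_1\sigma_K$ at age $\rho/16$. Their number is Poisson, with mean at least a constant times $\sqrt K$. Hence, with probability $1-O(1/K)$, some linked low type offers at least $a\eta_1\sigma_K$ from some slot on.

If $c\le a\eta_1\sigma_K$, then by Lemma 1 a stable network is reachable from every later state. So convergence is almost sure on this event, and we may take $\kappa_1=a\eta_1$.

*Large costs.* Consider the auxiliary process in which the cost is infinite. With complete information, no high type ever links in this process. With incomplete information, every linked high type is an endpoint of one of the last $\ell$ links formed. In both cases at most $2\ell$ high types are linked at any time.

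We first bound the blocks of the auxiliary process. Given the history and the initiator, and given that a meeting creates a low link, its target is $j$ with probability at most

$$
\frac{h(e_j+2\ell)}{K_L-1}\le\frac{h(2\ell)\,h(e_j)}{K_L-1}.
$$

Place the successive low links at the points of an independent Poisson process of rate $K_L-1$. There are at most $K_L-1$ low links. By Chebyshev's inequality, all of them are placed before time $2$ with probability $1-O(1/K)$.

A block with at least two members starts as one link and grows by leaves, at rate at most $h(2\ell)h(e_j)$ at vertex $j$. Since $h$ is non-decreasing, the block can be coupled from its start to be a subtree of a copy of $\mathcal T(h(2\ell)\,\cdot)$. There are at most $K$ such blocks. Lemma 5 with $t=2h(2\ell)$ and a union bound show that, with probability $1-O(1/K)$,

$$
M(T)\le\eta_2\sigma_K\quad\text{for every block } T \text{ at all times.} \tag{7}
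$$

With complete information, (7) bounds every offer by $\max\{b,a\eta_2\sigma_K\}$.

With incomplete information, high types can connect several blocks. We claim that, with probability $1-O(1/K)$, no high type ever has four low type neighbors.

A meeting with a low type initiator creates a low link with conditional probability at least $(K_L-1)/(\nu K)$. The expected total number of such meetings is therefore at most $\nu K$.

Suppose that a high type $v$ collects four low type neighbors. The second of them arrived when $v$ was already linked, so it initiated a meeting with target $v$. From then until the fourth arrived, $v$ did not leave. Hence each of the next two links at $v$ formed within $m$ slots of the preceding one. While waiting for these two links, $v$ had degree at most $2\ell+3$.

A given meeting with a low type initiator thus starts such a sequence with conditional probability at most

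$$\Big(\frac{m\,h(2\ell+3)}{K-1}\Big)^2 .$$

Multiplying by $\nu K$ proves the claim.

When the claim holds, the component of a high type contains at most $2\ell$ high types and at most $6\ell$ blocks. A block $T$ contributes at most $aM(T)$ to the benefit of a bacterium outside it. With (7), every high type therefore has benefit at most $2\ell b+6\ell a\eta_2\sigma_K$ at all times.

Choose $\kappa_2$ so that $\kappa_2\sigma_K>2\ell b+6\ell a\eta_2\sigma_K$, and let $c\ge\kappa_2\sigma_K$. Run the actual and the auxiliary process with the same randomness. On the events above, all decisions in the two processes coincide and no high type is ever satisfied. Since $K_H\ge1$, the network never becomes stable. Hence $\pi=O(1/K)$. ∎

*Remark 3.* Under the assumptions of Theorem 3, $\pi\to1$ for every fixed cost. Moreover, any linear signaling with $\mu>0$ raises the critical cost by a factor of order $\delta^{-\log^*K}$. This factor is unbounded but grows very slowly.

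## VI. Illustrative Examples

The first two examples compare our conditions with those of [1]. The last two explain the assumptions of Theorems 1 and 2. All four concern incomplete information.

**Example 1.** Let $\ell=2$, $K_L=0$, $a=1$, $b=2$, $c=5$ and $\delta=0.9$. Since $a<c<a/(1-\delta)$, Theorem 5 of [1] predicts $\pi=1$ for large $K_H$. But $R_0=3.8<c$, so $\pi=0$ for every $K_H$.

This can also be seen directly. By induction at most three bacteria are ever linked in one component, so no benefit exceeds $4$. The proof in [1] assumes that successive links can hold together a component of any size, whereas each link locks only its own endpoints.

**Example 2.** The basic simulation parameters of [1] are $K_L=30$, $K_H=70$, $a=1$, $b=2$, $c=10$ and $\delta=0.8$. For $\ell\ge2$ they meet neither condition of [1, Theorem 5].

Here $(1-\delta)c=b$ and $A=1.8$. Theorem 1 gives $0<\pi<1$ for $\ell\in\{2,3\}$, and $\pi=1$ for every $\ell\ge4$. These statements concern an unlimited horizon, whereas the simulations of [1] stop after $10^4$ slots.

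**Example 3.** Take any $b,c,\delta$ with $(1-\delta)c>b$. Let $a=c/r$ for an integer $r>c/b$, and let $K_H=2\ell$ and $K_L=r(K_H-1)$. With positive probability the process builds $K_H-1$ stars, one after another, each with a high type center and $r$ low type leaves.

Every center is satisfied, but no member of a star offers more than $b+\delta c<c$. The remaining high type never joins a micro-colony, so $\pi<1$. Yet $c\le\theta(R_1)$ when $\ell$ is large. Hence the bound $b/(1-\delta)$ in Theorem 1 cannot be replaced by any larger function of $b$ and $\delta$, and part 1) of Theorem 2 cannot be strengthened to $\pi=1$.

**Example 4.** Let $4\le2\ell\le K_H<1/\delta$, $K_L=rK_H$ and $c=ra$. The network made of $K_H$ stars as in Example 3 is stable and reachable, so $\pi>0$. For large $r$ we nevertheless have $c>3b+\delta R_0$. Thus part 4) of Theorem 2 needs a lower bound of order $1/\delta$ on $K_H$.

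## VII. Conclusion and Future Work

For incomplete information with $\ell\ge2$, $K_H\ge2\ell$ and $(1-\delta)c\le b$, we determined exactly when convergence to a stable network is certain, impossible, or dependent on chance. For larger costs, Theorem 2 gives bounds that differ by at most three times the benefit of a high type neighbor. For large populations with a positive fraction of low types, and with linear signaling or none, we found the order of the cost at which convergence changes from likely to unlikely.

We have not determined the exact critical costs inside the gaps of Theorem 2, nor whether the two constants of Theorem 3 can be taken arbitrarily close to each other. Our results also give no bound on the convergence time. The construction of Lemma 2 requires a specific run of meetings, so convergence that is certain may still be slow. Estimates of this time would be needed to compare the model with experiments.
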